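# Multiple Descent in the Adaptation Learning Rate of Overparameterized MAML

Claude

*Autonomous unpublished manuscript*

**Abstract.** In existing analyses of Model-Agnostic Meta-Learning (MAML), the test error has a single hump as a function of the adaptation learning rate used in training. This paper asks how many humps there can be. We consider one-step MAML trained by averaged SGD on Gaussian mixed linear regression, with $n_1$ adaptation samples per task. For every fixed $K>1$, the largest possible number of peaks that exceed their neighboring valleys by a factor $K$ is $\Theta(n_1^{1/3})$, however large the dimension and the number of tasks are. The same law holds when the outer step size is tuned separately for each rate. It follows from upper and lower bounds that determine, for every data spectrum, the worst-case total variation of the log risk. Polynomially many peaks already occur for log-decay and polynomial-decay spectra with isotropic tasks. Finally, $\Theta(n_1^{1/3})$ candidate rates are sufficient, and in the worst case necessary, to tune MAML within a constant factor.

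## 1 Introduction

MAML [7] learns an initialization from which a gradient step adapts well to a new task. Its distinctive hyperparameter is the size $\beta^{\rm tr}$ of this step during training. The choice $\beta^{\rm tr}=0$ removes the inner loop, so the curve of test error against $\beta^{\rm tr}$ records what the inner loop contributes.

Mixed linear regression has given the most precise information about this curve. For isotropic data and the interpolating solution, Bernacchia [1] found that the leading-order test loss has exactly one maximum and one minimum. Huang, Liang and Huang [9] analyzed averaged SGD for general spectra $\lambda_1\ge\lambda_2\ge\cdots$ and $|\beta^{\rm tr}|<1/\lambda_1$. They also observed one rise and one fall around zero, and attributed it to a tradeoff between the leading and tail eigenspaces. Neither work determines the shape of the curve for anisotropic data. We therefore ask:

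> *How many times can the excess risk of overparameterized MAML rise and fall as the adaptation learning rate varies?*

The meta-covariance of [9] suggests an answer. For Gaussian data with covariance $\Sigma$, its $i$-th eigenvalue at rate $\beta$ is within a factor two of
$$\beta^2\lambda_i\big[(1/\beta-\lambda_i)^2+w^2\big],\qquad w=\sqrt{\operatorname{tr}(\Sigma^2)/n_1}.$$
Learning in direction $i$ thus slows down when $1/\beta$ is within $w$ of $\lambda_i$. We call this a resonance. Each additional eigenvalue also widens all the resonances. To have $N$ eigenvalues spaced $w$ apart requires $n_1w^2=\operatorname{tr}(\Sigma^2)\gtrsim N^3w^2$, that is, $N\lesssim n_1^{1/3}$.

We prove that this count is correct for the exact risk. The main difficulty is the upper bound, because the gradient noise couples all pairs of directions and has cancellations of its own at other rates.

### 1.1 Our Contributions

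- We bound the total variation of the log risk over all real rates by a quantity $\mathcal E(\Sigma,n_1)$, the **resolved spectral entropy** (Theorem 1). For every spectrum, the bound is attained up to constants by some task mean and number of tasks (Theorem 2).
- We deduce the $\Theta(n_1^{1/3})$ law (Corollary 1). For the three decaying spectra studied in [9], we find the order of the total variation without any special choice of the task mean (Proposition 2).
- We show that the peaks affect tuning. Even for $|\beta^{\rm tr}|<1/\lambda_1$, the tuned risk can have order $\log n_1$ peaks, and no more (Proposition 3). A set of candidate rates that works for all task distributions has worst-case size $\Theta(n_1^{1/3})$ (Proposition 4).

**Notations.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise, and $c,C>0$ are such constants. A subscript indicates further dependence. We write $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^\top\mathbf A\mathbf x$, and $\mathrm{TV}$ denotes total variation over $\mathbb R$. We abbreviate $\beta=\beta^{\rm tr}$ and $n=n_1$.

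## 2 Related Work

**The adaptation learning rate.** The closest works are [1, 9], and we adopt the model and algorithm of [9]. Zou, Liu and Li [13] estimated the rate that minimizes the population risk. Chen, Lu and Chen [4] gave conditions on the rate under which minimum-norm MAML overfits benignly. That the inner loop reweights curvature by $(1-\beta\lambda)^2$ is well known [3, 6, 8]. To our knowledge, neither multiple peaks in $\beta$ nor a bound on their number for general spectra has been established.

**SGD for linear models.** Our bias-variance analysis follows the approach of [10, 12], which [9] extended to MAML. The upper and lower bounds of [9] stop at the first resonance, and their ratio depends on the validation size and on $\beta$. Our argument needs bounds that match at every rate, so we derive them as a first step.

**Multiple descent.** Risk curves with several peaks are known as functions of the dimension [5], and double descent also occurs in the ridge penalty [11]. Here the dimension and the sample sizes stay fixed along the curve. The peaks come from the inner loop, and their number is limited by the sample size of a single task.

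## 3 Preliminary

### 3.1 Meta Learning Formulation

Each task provides training data $(\mathbf X,\mathbf y)$ with $n_1$ rows and validation data $(\mathbf X_{\rm out},\mathbf y_{\rm out})$ with $n_2$ rows.

**Inner loop.** An initialization $\boldsymbol\omega\in\mathbb R^d$ is adapted to $\mathcal A(\boldsymbol\omega)=\boldsymbol\omega-\frac{\beta}{n_1}\mathbf X^\top(\mathbf X\boldsymbol\omega-\mathbf y)$.

**Outer loop.** Starting from a deterministic $\boldsymbol\omega_0$, each iteration draws a fresh task and takes a gradient step of size $\alpha$ on $\frac1{2n_2}\|\mathbf X_{\rm out}\mathcal A(\boldsymbol\omega)-\mathbf y_{\rm out}\|^2$. The output is $\overline{\boldsymbol\omega}_T=\frac1T\sum_{t=0}^{T-1}\boldsymbol\omega_t$. At test time it is adapted on $m$ samples with rate $\beta^{\rm te}$.

### 3.2 Task and Data Distributions

The task parameter $\boldsymbol\theta$ has any distribution with mean $\boldsymbol\theta^*$ and finite covariance $\Sigma_\theta$. Labels are $y=\boldsymbol\theta^\top\mathbf x+z$, where $\mathbf x\sim\mathcal N(0,\Sigma)$, $z\sim\mathcal N(0,\sigma^2)$ and $\boldsymbol\theta$ are independent.

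We work in an eigenbasis $\mathbf v_1,\dots,\mathbf v_d$ of $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and set $\lambda_0=\lambda_{d+1}=0$. Let $\nu_i=(\Sigma_\theta)_{ii}$ and $\omega_i=\langle\boldsymbol\omega_0-\boldsymbol\theta^*,\mathbf v_i\rangle$. By [9, Appendix A], the excess test loss over the best initialization is
$$R(\alpha,\beta)=\tfrac12\mathbb E\|\overline{\boldsymbol\omega}_T-\boldsymbol\theta^*\|^2_{\mathbf H_{\rm te}},\qquad \mathbf H_{\rm te}=(\mathbf I-\beta^{\rm te}\Sigma)^2\Sigma+\tfrac{(\beta^{\rm te})^2}{m}\big(\Sigma^3+\operatorname{tr}(\Sigma^2)\Sigma\big).$$

**Assumption 1.** Throughout, $1\le n_2\le n_1$, $T\ge2$, $\boldsymbol\omega_0\ne\boldsymbol\theta^*$ and $|\beta^{\rm te}|\lambda_1\le0.9$.

It follows that $\mathbf H_{\rm te}\asymp c_{\rm te}\Sigma$, where $c_{\rm te}=1+(\beta^{\rm te})^2\operatorname{tr}(\Sigma^2)/m$. The training rate $\beta$ is unrestricted.

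### 3.3 The Risk Curves

Fix $\gamma\in(0,\gamma_0]$, where $\gamma_0\le1/16$ is a small absolute constant. Define
$$w^2=\frac{\operatorname{tr}(\Sigma^2)}{n},\qquad \kappa^2=\frac{\operatorname{tr}(\Sigma^4)}n,\qquad s^2=\lambda_1^2+w^2,\qquad \bar\alpha(\beta)=\frac{\gamma}{(1+\beta^2s^2)\operatorname{tr}(\Sigma)}.$$
Since $s^2\le2\operatorname{tr}(\Sigma^2)$, the range $\alpha\le\bar\alpha(\beta)$ at $\gamma=\gamma_0$ contains the step sizes of [9], up to an absolute factor. We study the **fixed-rule curve** and the **tuned curve**
$$R(\beta)=R(\bar\alpha(\beta),\beta),\qquad R^\star(\beta)=\inf_{0<\alpha\le\bar\alpha(\beta)}R(\alpha,\beta).$$

**Definition 1 (Peaks).** Let $K>1$. A positive function $F$ has $N$ *$K$-peaks* if there are $\beta_0<\beta_1'<\beta_1<\dots<\beta_N'<\beta_N$ such that $F(\beta_k')\ge K\max\{F(\beta_{k-1}),F(\beta_k)\}$ for all $k$.

In this case $2N\log K\le\mathrm{TV}(\log F)$.

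Our basic tool is a two-sided estimate of the risk. Put $(a,b)=\sqrt\alpha\,(1,\beta)$, and for $0\le i,j\le d$ let
$$r_i=(a-b\lambda_i)^2+b^2w^2,\qquad \ell_i=\frac{b^2}{n}\big(\lambda_i^2r_i+b^2\kappa^2\big),\qquad \Gamma_{ij}=\frac{r_ir_j}{n_2}+\ell_i+\ell_j .$$
The index $0$ represents label noise, and we set $e_0=\sigma^2$. For $i\ge1$ let
$$h_i=\lambda_ir_i,\quad f_i=\min\{T,1/h_i\},\quad e_i=\lambda_i\Big(\nu_i+\frac{f_i\omega_i^2}{T}\Big),\quad V_i=r_i^2e_i+\sum_{j=0}^d\Gamma_{ij}e_j .$$

**Proposition 1 (Risk at Every Rate).** For all $\beta\in\mathbb R$ and $0<\alpha\le\bar\alpha(\beta)$, we have $R(\alpha,\beta)\asymp c_{\rm te}(\mathrm{Bias}+\mathrm{Var})$, where
$$\mathrm{Bias}=\frac1{T^2}\sum_{i=1}^d\lambda_if_i^2\omega_i^2,\qquad \mathrm{Var}=\frac1T\sum_{i=1}^d\lambda_i^2f_i^2V_i .$$

## 4 Main Results

We first bound the oscillation of the two curves for an arbitrary spectrum. We then evaluate the bounds, and finally turn to tuning.

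### 4.1 Oscillation Bounds

**Definition 2 (Resolved Spectral Entropy).** With the spectral gaps $g_i=\lambda_i-\lambda_{i+1}$, let
$$\mathcal E=\mathcal E(\Sigma,n)=1+\sum_{i=1}^d\log\Big(1+\frac{g_i}{w}\Big).$$

A cluster of eigenvalues of diameter $w$ contributes at most one through its internal gaps, however many eigenvalues it contains.

**Theorem 1 (Upper Bound).** Let $F\in\{R,R^\star\}$. For all $\beta_1<\beta_2$,
$$\Big|\log\frac{F(\beta_2)}{F(\beta_1)}\Big|\le C\int_{\beta_1}^{\beta_2}\psi,\qquad \psi(\beta)=\frac{s}{\sqrt{1+s^2\beta^2}}\max_{0\le i\le d}\frac1{\sqrt{(1-\beta\lambda_i)^2+\beta^2w^2}} .$$
Moreover, $\int_{\mathbb R}\psi\lesssim\mathcal E$. Hence $\mathrm{TV}(\log F)\lesssim\mathcal E$, and $F$ has at most $C\mathcal E/\log K$ $K$-peaks.

**Remark 1.** The bound does not involve $T$, $\sigma$, $n_2$ or the task distribution. It concerns the exact risk, so $K$ may be arbitrarily close to one. An estimate up to constants cannot by itself exclude small oscillations. We exclude them by extending the upper bound of Proposition 1 to complex learning rates and applying Cauchy's estimate, as in classical proofs of Bernstein-type inequalities.

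**Theorem 2 (Lower Bound).** Fix any $\Sigma,\Sigma_\theta,\sigma,n_1,n_2$.

1. Let $L\ge2$. Suppose that eigenvalues $\lambda_{(1)}>\dots>\lambda_{(N)}$ are at distance at least $Lw$ from each other and from $0$. Let $T=\lceil\lambda_1^2\operatorname{tr}(\Sigma)/(\gamma Lw^3)\rceil$. There is a task mean for which both $R$ and $R^\star$ have $N$ $K$-peaks for every $1<K\le cL$, with $\beta_k'=1/\lambda_{(k)}$.
2. There are $T$ and a task mean for which $1+\mathrm{TV}(\log F)\gtrsim\mathcal E$ for both $F=R$ and $F=R^\star$.

For every spectrum and both curves, the two theorems give
$$1+\sup_{T,\,\boldsymbol\theta^*}\mathrm{TV}(\log F)\asymp\mathcal E(\Sigma,n_1).$$

### 4.2 The Effects of the Data Spectrum

**Corollary 1 (Cube-Root Law).** Every spectrum satisfies $\mathcal E\lesssim n^{1/3}$, so $R$ and $R^\star$ have at most $Cn^{1/3}/\log K$ $K$-peaks. Conversely, for $n\ge n_0(K)$ there are instances, with $d/T$ arbitrarily large, in which both curves have at least $c_Kn^{1/3}$ $K$-peaks inside $0<\beta<2/\lambda_1$.

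The interval $(0,2/\lambda_1)$ is the usual stable range for gradient descent on a task's population loss.

Theorem 2 selects the task mean. For the decaying spectra of [9], task diversity produces the peaks by itself. The next result covers, for example, $\Sigma_\theta=\eta^2\mathbf I$ with fixed $\eta>0$.

**Proposition 2 (Decaying Spectra).** Let $n_1=n_2=n$, $T=\lceil n^{3/2}\rceil$ and $d\ge T$. Suppose that $\nu_1\ge1/C_0$ and $\sigma^2+\operatorname{tr}(\Sigma\Sigma_\theta)+\|\boldsymbol\omega_0-\boldsymbol\theta^*\|^2\le C_0$. For fixed $K,\gamma,C_0,p,q$ and $n\to\infty$, the curve $R$ behaves as follows.

| Spectrum $\lambda_k$ | $\mathrm{TV}(\log R)$ | Number of $K$-peaks |
|---|---|---|
| $k^{-1}\log^{-p}(k+1)$, $p>1$ | $\Theta(n^{1/4}\log^{-p/2}n)$ | $\Theta(n^{1/4}\log^{-p/2}n)$ |
| $k^{-q}$, $q>1$ | $\Theta(n^{1/(2q+2)})$ | $\Theta(n^{1/(2q+2)})$ |
| $e^{-k}$ | $\Theta(\log^2n)$ | $\Omega(\log n)$ and $O(\log^2n)$ |

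**Remark 2.** For the log-decay spectrum with $p=2$, the first two resonances are at $\beta\approx0.48$ and $\beta\approx2.41$. The sweep from $-0.5$ to $0.7$ reported in [9] crosses only the first. This is consistent with the single hump seen there.

### 4.3 On Tuning the Adaptation Learning Rate

Staying below the first resonance reduces the number of peaks, but does not make the tuned curve unimodal.

**Proposition 3 (Small Rates).** Let $K\ge2$. On $(-\infty,1/\lambda_1)$, both curves have at most $C\log(2n)/\log K$ $K$-peaks. For $n_1=n_2=n$ there are instances, with $d/T$ arbitrarily large, in which $R^\star$ has at least $c\log n/\log K-2$ $K$-peaks inside $(0,1/\lambda_1)$.

The narrow valleys may also contain the only good rates. Given $\Sigma,n_1,n_2$, call a finite set $\mathcal G\subset\mathbb R$ a *$K$-grid* if $\min_{\mathcal G}R^\star\le K\inf_{\mathbb R}R^\star$ for every $T$, every $\sigma$ and every task distribution.

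**Proposition 4 (Candidate Rates).** For every $\Sigma$ and $K>1$, there is a $K$-grid with at most $1+C\mathcal E/\log K$ points. For $n_1=n_2=n\ge n_0(K)$, there is a $\Sigma$ for which every $K$-grid has at least $c_Kn^{1/3}$ points. In the instances that prove this, $d\gg T$, and $R^\star(\beta)\gtrsim n^{1/3}\inf R^\star$ for all $\beta\le0$.

## 5 Conclusions

Varying the adaptation learning rate scans the data spectrum at resolution $\sqrt{\operatorname{tr}(\Sigma^2)/n_1}$. This determines the worst-case oscillation of the risk for each spectrum, and gives a cube-root law for both the number of peaks and the number of candidate rates. Our proofs use Gaussian inputs, one inner step, Assumption 1, and outer steps at most $\bar\alpha(\beta)$. Multi-step adaptation and non-Gaussian inputs remain open.

## References

[1] A. Bernacchia. Meta-learning with negative learning rates. *ICLR*, 2021.

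[2] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

[3] Z. Charles and J. Konečný. On the outsized importance of learning rates in local update methods. arXiv:2007.00878, 2020.

[4] L. Chen, S. Lu and T. Chen. Understanding benign overfitting in gradient-based meta learning. *NeurIPS*, 2022.

[5] L. Chen, Y. Min, M. Belkin and A. Karbasi. Multiple descent: Design your own generalization curve. *NeurIPS*, 2021.

[6] L. Collins, A. Mokhtari and S. Shakkottai. How does the task landscape affect MAML performance? *CoLLAs*, 2022.

[7] C. Finn, P. Abbeel and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

[8] K. Gao and O. Sener. Modeling and optimization trade-off in meta-learning. *NeurIPS*, 2020.

[9] Y. Huang, Y. Liang and L. Huang. Provable generalization of overparameterized meta-learning trained with SGD. *NeurIPS*, 2022. arXiv:2206.09136.

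[10] P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, V. K. Pillutla and A. Sidford. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). *FSTTCS*, 2017.

[11] F. F. Yilmaz and R. Heckel. Regularization-wise double descent: Why it occurs and how to eliminate it. arXiv:2206.01378, 2022.

[12] D. Zou, J. Wu, V. Braverman, Q. Gu and S. Kakade. Benign overfitting of constant-stepsize SGD for linear regression. *COLT*, 2021.

[13] Y. Zou, F. Liu and Q. Li. Unraveling model-agnostic meta-learning via the adaptation learning rate. *ICLR*, 2022.

# Appendix

## A Proof of Proposition 1

### A.1 Preliminaries

Let $\mathbf z,\mathbf z_{\rm out}$ be the noise vectors of a task, and define
$$\mathbf P=a\mathbf I-\tfrac bn\mathbf X^\top\mathbf X,\qquad \mathbf S=\tfrac1{n_2}\mathbf X_{\rm out}^\top\mathbf X_{\rm out},\qquad \mathbf M=\mathbf P\mathbf S\mathbf P,\qquad \boldsymbol\zeta=\mathbf P\Big(\tfrac a{n_2}\mathbf X_{\rm out}^\top\mathbf z_{\rm out}-\tfrac bn\mathbf S\mathbf X^\top\mathbf z\Big).$$
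Differentiating the validation loss shows that $\boldsymbol\rho_t=\boldsymbol\omega_t-\boldsymbol\theta^*$ satisfies
$$\boldsymbol\rho_t=(\mathbf I-\mathbf M_t)\boldsymbol\rho_{t-1}+\mathbf M_t(\boldsymbol\theta_t-\boldsymbol\theta^*)+\boldsymbol\zeta_t .\tag{1}$$
Write $\bar{\boldsymbol\rho}=\frac1T\sum_{t=0}^{T-1}\boldsymbol\rho_t$ and $p_i=a-b\lambda_i$. We also use (1) for complex $(a,b)$. In that case $r_i,h_i,\ell_i,\Gamma_{ij}$ are defined with $|p_i|^2$ and $|b|^2$ in place of $p_i^2$ and $b^2$.

Call a real pair $(a,b)$ *admissible* if $a>0$ and $\varrho^2:=a^2+s^2b^2\le\gamma/\operatorname{tr}(\Sigma)$. This is the condition $0<\alpha\le\bar\alpha(\beta)$. Since $\lambda_i^2/n\le w^2$ and $\kappa^2\le\lambda_1^2w^2$, admissible pairs satisfy, for all $0\le i,j\le d$,
$$b^2w^2\le r_i\le2\varrho^2,\qquad \lambda_ir_i\le2\gamma,\qquad \frac{b^4\kappa^2}{n}\le r_ir_j,\qquad \ell_i\le2r_ir_j,\qquad \Gamma_{ij}\le5r_ir_j.\tag{2}$$

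We use one external inequality [2]. A nonzero real polynomial $Y$ of degree at most $k$ in independent standard Gaussians satisfies $\Pr(|Y|\le\epsilon\|Y\|_2)\le Ck\epsilon^{1/k}$. If $Y,Z\ge0$ have degree at most four, then with probability at least $1/2$ we have both $Y\ge c\|Y\|_2$ and $Z\ge c\|Z\|_2$. With Cauchy–Schwarz, this gives
$$\mathbb E[YZ]\asymp\mathbb E[Y]\,\mathbb E[Z].\tag{3}$$

### A.2 Moments of the Meta Data

Define
$$J_{ij}=\frac{r_ir_j}{n_2}+\frac{|b|^2}{n}\big(|\lambda_ip_i+\lambda_jp_j|^2+|b|^2\kappa^2\big),$$
and note that $J_{ij}\le2\Gamma_{ij}$.

**Lemma 1.** For all $(a,b)\in\mathbb C^2$, the matrix $\mathbb E\mathbf M$ is diagonal, with entries $\mu_i=\lambda_i(p_i^2+b^2w^2+b^2\lambda_i^2/n)$. For distinct $i,j\ge1$,
$$\mathbb E|M_{ii}|^2\lesssim h_i^2,\qquad \mathbb E|M_{ij}|^2\asymp\lambda_i\lambda_jJ_{ij},\qquad \mathbb E|\zeta_i|^2\asymp\sigma^2\lambda_iJ_{i0}.$$

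*Proof.* Let $\mathbf A=\mathbf P\Sigma\mathbf P$, and let $U_i=\|\Sigma^{1/2}\mathbf P\mathbf v_i\|^2$ in the Hermitian norm. The identity
$$\mathbb E\big[\mathbf X^\top\mathbf X\Sigma\mathbf X^\top\mathbf X\big]/n^2=(1+1/n)\Sigma^3+w^2\Sigma$$
gives the formula for $\mu_i$, as well as $h_i\le\mathbb EU_i\le2h_i$.

For fixed $\mathbf u,\mathbf u'\in\mathbb C^d$, the Gaussian fourth moment formula gives
$$\mathbb E|\mathbf u^\top\mathbf S\mathbf u'|^2=|\mathbf u^\top\Sigma\mathbf u'|^2+\frac{\vartheta}{n_2}\|\Sigma^{1/2}\mathbf u\|^2\|\Sigma^{1/2}\mathbf u'\|^2\quad\text{for some }\vartheta\in[1,2].$$
Apply this conditionally on $\mathbf X$, to the columns of $\mathbf P$ and the rows of $\mathbf X$. Using (3) and $\mathbb E\operatorname{tr}(\mathbf X\Sigma\mathbf X^\top)=n^2w^2$, we obtain
$$\mathbb E|M_{ij}|^2\asymp\frac{h_ih_j}{n_2}+\mathbb E|A_{ij}|^2,\qquad \mathbb E|\zeta_i|^2\asymp\sigma^2\Big(\frac{r_0h_i}{n_2}+\frac{|b|^2}{n^2}\mathbb E\|\mathbf X\Sigma\mathbf P\mathbf v_i\|^2\Big).\tag{4}$$
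The first relation also holds for $i=j$. There $|A_{ii}|\le U_i$, so (3) gives the diagonal bound.

Write the columns of $\mathbf X$ as $\sqrt{\lambda_l}\,\mathbf g_l$, with independent $\mathbf g_l\sim\mathcal N(0,\mathbf I_n)$. Let $\mathbf W=\frac1n\sum_l\lambda_l^2\mathbf g_l\mathbf g_l^\top$ and $\chi_l=\|\mathbf g_l\|^2/n$. For $i\ne j$,
$$A_{ij}=-\frac{b\sqrt{\lambda_i\lambda_j}}n\,\mathbf g_i^\top\big(a(\lambda_i+\lambda_j)\mathbf I-b\mathbf W\big)\mathbf g_j,\qquad \mathbf X\Sigma\mathbf P\mathbf v_i=\sqrt{\lambda_i}\,(a\lambda_i\mathbf I-b\mathbf W)\mathbf g_i .$$
Conditionally on $\mathbf g_i,\mathbf g_j$, the variable $\mathbf g_i^\top\mathbf W\mathbf g_j$ has mean
$$\langle\mathbf g_i,\mathbf g_j\rangle\Big(\lambda_i^2\chi_i+\lambda_j^2\chi_j+\frac1n\sum_{l\ne i,j}\lambda_l^2\Big),$$
and its conditional variance has expectation $(1+1/n)\sum_{l\ne i,j}\lambda_l^4$. Similarly, conditionally on $\mathbf g_i$, the vector $\mathbf W\mathbf g_i$ has mean $(\lambda_i^2\chi_i+\frac1n\sum_{l\ne i}\lambda_l^2)\mathbf g_i$, and its total conditional variance has expectation $(1+1/n)\sum_{l\ne i}\lambda_l^4$.

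Weighting the probability measure by $\langle\mathbf g_i,\mathbf g_j\rangle^2/n$ turns $\chi_i,\chi_j$ into independent $\chi^2_{n+2}/n$ variables, with mean $1+2/n$ and variance $2(n+2)/n^2$. Weighting by $\|\mathbf g_i\|^2/n$ does the same to $\chi_i$. Therefore
$$\mathbb E|A_{ij}|^2=\frac{|b|^2\lambda_i\lambda_j}{n}Q_{ij},\qquad \mathbb E\|\mathbf X\Sigma\mathbf P\mathbf v_i\|^2=n\lambda_iQ_{i0},$$
where
$$Q_{ij}=\Big|\lambda_ip_i+\lambda_jp_j-b\Big(w^2+\frac{\lambda_i^2+\lambda_j^2}n\Big)\Big|^2+|b|^2\,\frac{2(n+2)(\lambda_i^4+\lambda_j^4)+(n+1)\sum_{l\ne i,j}\lambda_l^4}{n^2}.$$
The last fraction lies in $[\kappa^2,6\kappa^2]$. The term subtracted inside the modulus has size at most $2|b|w^2$. Since $|b|^4w^4/n\le r_ir_j/n_2$, removing it changes (4) by at most a constant factor. ∎

### A.3 Bias-Variance Decomposition

Write (1) as $\rho_{t,i}=(1-\mu_i)\rho_{t-1,i}+\eta_{t,i}$, where
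$$\boldsymbol\eta_t=-(\mathbf M_t-\mathbb E\mathbf M)\boldsymbol\rho_{t-1}+\mathbf M_t(\boldsymbol\theta_t-\boldsymbol\theta^*)+\boldsymbol\zeta_t$$
is a martingale difference sequence. Its three summands are uncorrelated. Distinct entries in a row of $\mathbf M$ are also uncorrelated. Indeed, for $j\ne i$, reversing the sign of coordinate $j$ in all inputs negates $M_{ij}$ and preserves the rest of row $i$. Hence
$$\mathbb E|\eta_{t,i}|^2=\sum_{j\ge1}\mathbb E|M_{ij}-\mathbb EM_{ij}|^2\,\mathbb E|\rho_{t-1,j}|^2+\sum_{j\ge1}\mathbb E|M_{ij}|^2\nu_j+\mathbb E|\zeta_i|^2.\tag{5}$$
With $G_k(\mu)=\sum_{l=0}^{k-1}(1-\mu)^l$, orthogonality of martingale differences gives
$$\mathbb E|\rho_{t,i}|^2=|1-\mu_i|^2\,\mathbb E|\rho_{t-1,i}|^2+\mathbb E|\eta_{t,i}|^2,\tag{6}$$
$$T^2\,\mathbb E|\bar\rho_i|^2=|G_T(\mu_i)|^2\omega_i^2+\sum_{t=1}^{T-1}|G_{T-t}(\mu_i)|^2\,\mathbb E|\eta_{t,i}|^2.\tag{7}$$

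### A.4 Bounding the Risk from Above

**Lemma 2 (Complex Learning Rates).** Let $(a,b)$ be admissible, and let $r_{\min}=\min_{0\le i\le d}r_i$. Run (1) at any $(a',b')\in\mathbb C^2$ with
$$|a'-a|^2+s^2|b'-b|^2\le r_{\min}/256.$$
Then $\sum_i\lambda_i\mathbb E|\bar\rho_i|^2\lesssim\mathrm{Bias}+\mathrm{Var}$, where the right side is evaluated at $(a,b)$.

*Proof.* The process is run at $(a',b')$. Deterministic coefficients carry a prime when they are evaluated there.

*Step 1: the coefficients are stable.* The number $\mu_i/\lambda_i$ is the sum of the squares of the entries of $(p_i,bw,b\lambda_i/\sqrt n)$. This vector has squared norm at most $2r_i$, and its perturbation has squared norm at most $r_{\min}/64$. Thus $r_i'\lesssim r_i$ and
$$|\mu_i'-\mu_i|\le(\sqrt2/4+1/64)h_i\le h_i/2.$$
Since $h_i\le\mu_i\le1$, we get $|1-\mu_i'|\le1-h_i/2$. Also $\lambda_i\le s$ and $\kappa\le s^2$, so $\ell_i'\lesssim\ell_i+r_ir_{\min}/n$. Hence $\Gamma_{ij}'\lesssim\Gamma_{ij}$.

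*Step 2: a closed inequality.* Let $Y_i=\frac1{T\lambda_i}\sum_{t=1}^{T-1}\mathbb E|\eta_{t,i}|^2$, which is finite. By (6),
$$\sum_{t=0}^{T-1}\mathbb E|\rho_{t,j}|^2\le2f_j(\omega_j^2+T\lambda_jY_j).$$
Sum (5) over $t$, and use Lemma 1 and $f_j\le1/h_j$. This yields
$$Y_i\lesssim V_i+h_iY_i+\sum_{l\ge1}\Gamma_{il}\frac{\lambda_l}{r_l}Y_l.\tag{8}$$

*Step 3: the feedback is small.* By (2) and $\lambda_l^4/n\le\kappa^2$, we have $\ell_l^2\le4r_l^2b^4\kappa^2/n\le4r_l^2\ell_i$. Expanding the product and using (2) again,
$$\Gamma_{il}\Gamma_{lj}\le\frac{9r_ir_jr_l^2}{n_2}+4r_lr_j\ell_i+2r_lr_i\ell_j+\ell_l^2\lesssim\varrho^2r_l\Gamma_{ij}.$$
Consequently,
$$\sum_{l\ge1}\Gamma_{il}\frac{\lambda_l}{r_l}V_l\lesssim\sum_{l\ge1}\Gamma_{il}h_le_l+\varrho^2\operatorname{tr}(\Sigma)\sum_{j\ge0}\Gamma_{ij}e_j\lesssim\gamma V_i .$$
All $V_i$ are positive, and (8) gives $\max_iY_i/V_i\le C+C\gamma\max_iY_i/V_i$. For sufficiently small $\gamma_0$, we conclude that $Y_i\lesssim V_i$. Finally, $|G_k(\mu_i')|\le2f_i$ for $k\le T$, and (7) proves the lemma. ∎

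### A.5 Bounding the Risk from Below

**Lemma 3.** For admissible $(a,b)$, we have $\mathbb E\|\bar{\boldsymbol\rho}\|_\Sigma^2\gtrsim\mathrm{Bias}+\mathrm{Var}$.

*Proof.* Here $h_i\le\mu_i\le2h_i\le1/4$, and $G_k(\mu)\ge\frac12\min\{k,1/\mu\}$ for $\mu\in(0,1]$. Hence $G_{T-t}(\mu_i)\gtrsim f_i$ for $0\le t\le T/2$. By (6),
$$\sum_{t=1}^{\lfloor T/2\rfloor}\mathbb E\rho_{t-1,j}^2\ge G_{\lfloor T/2\rfloor}(2\mu_j)\,\omega_j^2\gtrsim f_j\omega_j^2 .$$
Combining (5), (7), Lemma 1 and $\mathbb EM_{ii}^2\ge h_i^2$ gives
$$\mathbb E\|\bar{\boldsymbol\rho}\|^2_\Sigma\gtrsim\mathrm{Bias}+\frac1T\sum_{i\ge1}(f_ih_i)^2e_i+\frac1T\sum_{i\ge1}\ \sum_{j\ge0,\,j\ne i}\lambda_i^2f_i^2J_{ij}e_j.\tag{9}$$
The middle sum first appears with $\lambda_i\nu_i$ in place of $e_i$. The difference is at most $\mathrm{Bias}$, because $f_ih_i^2\le1$.

It remains to replace $J_{ij}$ by $\Gamma_{ij}$. They are not comparable term by term, since $\lambda_ip_i+\lambda_jp_j$ can vanish. Consider the plane vectors $\mathbf u=\lambda_i(p_i,bw)$ and $\mathbf u'=\lambda_j(-p_j,bw)$. They satisfy
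$$\|\mathbf u\|^2+\|\mathbf u'\|^2\le2\|\mathbf u-\mathbf u'\|^2+3\min\{\|\mathbf u\|^2,\|\mathbf u'\|^2\},$$
$$\|\mathbf u-\mathbf u'\|^2=(\lambda_ip_i+\lambda_jp_j)^2+w^2(p_i-p_j)^2.$$
By (2), $b^2w^2(p_i-p_j)^2\le4r_ir_j$. Therefore
$$\Gamma_{ij}\lesssim J_{ij}+\frac{b^2}n\min\{\lambda_i^2r_i,\lambda_j^2r_j\}.$$
The last term vanishes for $j=0$. For $j\ge1$, the relations $\sum_i\lambda_i^2/n=w^2$ and $b^2w^2\le r_{\min}$ give
$$\sum_{i\ge1}\lambda_i^2f_i^2\frac{b^2}n\min\{\lambda_i^2r_i,\lambda_j^2r_j\}\le\max_if_i^2\min\{h_i^2,h_j^2\}\le\min\{1,T^2h_j^2\}=(f_jh_j)^2.$$
So the middle sum in (9) covers all the cancellations. It also covers the terms $j=i$, since $\Gamma_{ii}\le5r_i^2$. ∎

Proposition 1 follows from Lemmas 2 and 3 and $\mathbf H_{\rm te}\asymp c_{\rm te}\Sigma$. The factor $c_{\rm te}$ cancels from every ratio of risks, so we omit it from now on.

## B Analysis for Upper Bound (Theorem 1)

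By (1), the function $\mathcal R(a,b)=\frac12\mathbb E[\bar{\boldsymbol\rho}^\top\mathbf H_{\rm te}\bar{\boldsymbol\rho}]$ is a polynomial on $\mathbb C^2$. It equals the risk at admissible pairs.

Fix $\varrho$ with $0<\varrho^2\le\gamma/\operatorname{tr}(\Sigma)$, and consider the path
$$(a,b)=\varrho(\cos\phi,\ s^{-1}\sin\phi),\qquad |\phi|<\pi/2.$$
Along it $\beta=s^{-1}\tan\phi$, and the velocity satisfies $\dot a^2+s^2\dot b^2=\varrho^2$. By Lemmas 2 and 3,
$$|\mathcal R(a+\epsilon\dot a,\ b+\epsilon\dot b)|\lesssim\mathcal R(a,b)\qquad\text{for complex }|\epsilon|\le\frac{\sqrt{r_{\min}}}{16\varrho}.$$
Cauchy's estimate gives $|\partial_\phi\log\mathcal R|\lesssim\varrho/\sqrt{r_{\min}}$. Since $d\phi/d\beta=s/(1+s^2\beta^2)$, this says that $|\partial_\beta\log\mathcal R|\le C\psi(\beta)$ along the path.

The risks at $\beta_1$ and $\beta_2$ thus differ by a factor of at most $\exp(C\int_{\beta_1}^{\beta_2}\psi)$, uniformly in $\varrho$. The largest $\varrho$ gives the claim for $R$. The infimum over $\varrho$ gives it for $R^\star$. Note that $R^\star>0$, because $\mathrm{Bias}$ is positive and nonincreasing in $\varrho$.

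To integrate $\psi$, put $u=1/\beta$ and $\delta(u)=\min_{0\le i\le d}|u-\lambda_i|$. Then
$$\int_{\mathbb R}\psi=\int_{\mathbb R}\frac{s\,du}{\sqrt{s^2+u^2}\sqrt{w^2+\delta(u)^2}}.$$
The interval $[\lambda_{i+1},\lambda_i]$ contributes at most $2\sqrt2\log(1+g_i/w)$. The complement of $[0,\lambda_1]$ corresponds to $\beta<1/\lambda_1$, and contributes
$$\int_{-\infty}^{1/\lambda_1}\psi\lesssim\int_0^\infty\frac{\min\{1,s/x\}}{w+x}\,dx\lesssim1+\log\Big(1+\frac{\lambda_1}w\Big).\tag{10}$$
Since $\sum_ig_i=\lambda_1$, the right side of (10) is at most $\mathcal E$. ∎

## C Analysis for Lower Bound (Theorem 2)

### C.1 Constructing the Peaks

Set $\omega_i^2=A\lambda_i$ at the $N$ selected indices and $\omega_i=0$ elsewhere, where $A$ will be large. Define
$$\lambda_{(N+1)}=0,\qquad \Delta_k=\lambda_{(k)}-\lambda_{(k+1)},\qquad \Delta_0=\lambda_1,\qquad \bar\Delta=\lambda_1/N.$$
All $\Delta_k$ and $\bar\Delta$ are at least $Lw$. Let $b_0^2=\gamma/(\lambda_1^2\operatorname{tr}(\Sigma))$. Then $1\le Tb_0^2Lw^3\le2$, and every admissible pair has $b^2\le b_0^2$.

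**Peaks.** Let $\beta=1/\lambda_i$ for a selected $i$. For every admissible step size, $Th_i\le Tb_0^2\lambda_iw^2\le2\lambda_i/(Lw)$. Hence $f_i/T\ge Lw/(2\lambda_i)$, and the bias alone gives
$$R^\star(1/\lambda_i)\gtrsim AL^2w^2.\tag{11}$$

**Valleys.** Let $u_0=2\lambda_1$, and let $u_k=(\lambda_{(k)}+\lambda_{(k+1)})/2$ for $1\le k\le N$. Take $\beta=1/u_k$ and $\alpha=\bar\alpha(\beta)$, so that $b^2=\varrho^2/(u_k^2+s^2)\ge b_0^2/6$. The selected eigenvalues are $Lw$-separated and at distance at least $\Delta_k/2$ from $u_k$. Therefore
$$\mathrm{Bias}\lesssim\frac{A}{T^2b_0^4}\sum_{l=1}^N\frac1{(u_k-\lambda_{(l)})^4}\lesssim\frac{AL^2w^6}{Lw\,\Delta_k^3}\le AL^2w^2\frac{w}{\Delta_k}.$$
For the variance, (2) gives $V_i\le6r_i\sum_jr_je_j$, and we have $\lambda_i^2f_i^2r_i\le T\lambda_i$. Thus
$$\mathrm{Var}\le6\operatorname{tr}(\Sigma)\sum_{j\ge0}r_je_j\lesssim\sigma^2+\operatorname{tr}(\Sigma\Sigma_\theta)+\frac{AN\lambda_1\operatorname{tr}(\Sigma)}{T}\lesssim AL^2w^2\frac w{\bar\Delta},$$
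once $A$ is large enough.

Combine these bounds with (11) and $R^\star\le R$. For both curves $F$, all $1\le l\le N$ and all $0\le k\le N$,
$$\frac{F(1/\lambda_{(l)})}{F(1/u_k)}\ge c\,x_k,\qquad x_k:=\frac{\min\{\Delta_k,\bar\Delta\}}{w}\ge L.\tag{12}$$
This proves part 1.

### C.2 Bounding the Total Variation

Take $L=\max\{3,c^{-2}\}$, with $c$ from (12). If $\lambda_1<Lw$, then $\mathcal E\le1+L$ and there is nothing to prove. Otherwise let $\lambda_{(1)}=\lambda_1$, and let $\lambda_{(k+1)}$ be the largest eigenvalue in $[Lw,\lambda_{(k)}-Lw]$ for as long as one exists.

Every eigenvalue in $[\lambda_{(k+1)},\lambda_{(k)}]$ is within $Lw$ of an endpoint. So the spectral gaps in this interval, with at most one exception, have total length at most $2Lw$. Hence
$$\mathcal E\le1+\sum_{k=1}^N\Big(2L+\log\Big(1+\frac{\Delta_k}w\Big)\Big)\lesssim1+\sum_{k=1}^N\log\frac{\Delta_k}w .$$
Now $\log(\Delta_k/w)\le\log x_k+\Delta_k/\bar\Delta$, and $\sum_{k=1}^N\Delta_k/\bar\Delta=N\le\sum_{k=1}^N\log x_k$. On the other hand, (12) gives
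$$\mathrm{TV}(\log F)\ge\sum_{k=1}^N\log(cx_k)\ge\frac12\sum_{k=1}^N\log x_k .$$
This proves part 2. ∎

## D Proofs for Section 4.2

### D.1 Proof of Corollary 1

Let $k=\lceil n^{1/3}\rceil$, and pad the spectrum with zeros if necessary. Since $k\lambda_{k+1}^2\le nw^2$, the terms $i>k$ of $\mathcal E$ sum to at most $\lambda_{k+1}/w\le\sqrt{n/k}\le n^{1/3}$.

For the other terms, summation by parts and Cauchy–Schwarz give
$$\sum_{i\le k}i^{3/4}g_i\le\sum_{i\le k}i^{-1/4}\lambda_i\lesssim k^{1/4}w\sqrt n .$$
Using $\log(1+x)\le\sqrt x$, we obtain
$$\sum_{i\le k}\log\Big(1+\frac{g_i}w\Big)\le\Big(\sum_{i\le k}\frac{i^{3/4}g_i}w\Big)^{1/2}\Big(\sum_{i\le k}i^{-3/4}\Big)^{1/2}\lesssim(nk)^{1/4}\lesssim n^{1/3}.$$

For the converse, take $L=CK$ with $C$ large, and $N=\lfloor(n/(8L^2))^{1/3}\rfloor$. Use the eigenvalues
$$\lambda_i=1-\frac{i-1}{2N}\qquad(1\le i\le N),\tag{13}$$
followed by $D\ge2$ eigenvalues equal to $1/D$. Then $1/n\le w^2\le2N/n$, so $Lw\le1/(2N)$. Theorem 2 gives $N$ $K$-peaks. The first $N-1$ of them, together with their valleys, lie in $[1/2,2)$. Since $\operatorname{tr}(\Sigma)\le N+1$, the value of $T$ stays bounded as $D\to\infty$. ∎

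### D.2 Proof of Proposition 2

Constants in this proof may depend on $\gamma,C_0,p,q$. We have $w\asymp n^{-1/2}$. For $i<d$, the gaps satisfy $g_i\asymp\lambda_i/i$ for the first two spectra and $g_i\asymp\lambda_i$ for the third. Let $j_n$ be $n^{1/4}\log^{-p/2}n$, $n^{1/(2q+2)}$ and $\log n$ in the three cases.

**Upper bounds.** The last gap contributes $O(1)$ to $\mathcal E$.

- For log decay, the terms $i\le\sqrt{j_n}$ contribute $O(\sqrt{j_n}\log n)$. The others satisfy $g_i/w\lesssim(j_n/i)^2$, and comparison with an integral gives $\mathcal E\lesssim j_n$.
- For polynomial decay, $g_i/w\lesssim(j_n/i)^{q+1}$, which again gives $\mathcal E\lesssim j_n$.
- For exponential decay, $\mathcal E\lesssim1+\sum_i\log(1+\sqrt ne^{-i})\lesssim\log^2n$.

Theorem 1 now gives all the upper bounds.

**Lower bounds.** Consider $j\le\epsilon j_n$, for a fixed $\epsilon\le1/8$ and large $n$. Then $g_j\gtrsim\epsilon^{-2}n^{-1/2}$. For $\beta=1/u$ with $0<u\le\lambda_1$, we have $b\asymp1$, $\Gamma_{il}\lesssim1/n$ and $\sum_le_l\lesssim1$.

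At $u=\lambda_j$ with $j\ge2$, we have $\lambda_jf_j=\min\{T\lambda_j,1/r_j\}\gtrsim n$. Also $\Gamma_{j1}\ge\ell_1\gtrsim1/n$ and $e_1\gtrsim1$. Hence $R(1/\lambda_j)\gtrsim n/T$.

At $u=(\lambda_j+\lambda_{j+1})/2$, all $r_i\gtrsim g_j^2$. Therefore
$$\mathrm{Bias}\le\sum_i\frac{\omega_i^2}{Tr_i}\lesssim\frac1{Tg_j^2},\qquad \mathrm{Var}\lesssim\frac1T+\frac1{Tn}\sum_i\min\{T\lambda_i,1/r_i\}^2 .$$
The eigenvalues above $u/2$ are spaced at least $cg_j$ apart, so they contribute $O(g_j^{-4})$ to the last sum. The others have $r_i\gtrsim u^2$. They contribute $O(u^{-4}\mathcal D(Tu^2))$, where $\mathcal D(x)=\sum_i\min\{x\lambda_i,1\}^2$. Thus
$$\frac{R(1/u)}{n/T}\lesssim\frac1{ng_j^2}+\frac1{n^2g_j^4}+\frac{\mathcal D(Tu^2)}{n^2u^4}.\tag{14}$$
The first two terms are $O(\epsilon^4)$. For the third, note that $u\asymp\lambda_j$ and $Tu^2\gtrsim\sqrt n$.

- For log decay, splitting the sum at $i=x/\log^px$ gives $\mathcal D(x)\lesssim x/\log^px$. The term is $O(n^{-1/2}j^2\log^pn)=O(\epsilon^2)$.
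- For polynomial decay, $\mathcal D(x)\lesssim x^{1/q}$. The term is $O(n^{3/(2q)-2}j^{4q-2})=O(n^{3/(2q)-3/(q+1)})=o(1)$.
- For exponential decay, $\mathcal D(x)\lesssim x$ and $g_j\asymp u\gtrsim n^{-1/8}$. The whole of (14) is $O(n^{-1/4})$.

Taking $\epsilon$ small in terms of $K$ gives $\lfloor\epsilon j_n\rfloor-1$ $K$-peaks. In the exponential case, each of them adds $\Omega(\log n)$ to the total variation. ∎

## E Proofs for Section 4.3

### E.1 The Tuned Curve under a Flat Tail

Both lower bounds use a flat tail of small eigenvalues, as in the leading-tail example of [9, Proposition 4]. Write
$$\hat r_i(\beta)=\frac{r_i}{\varrho^2}=\frac{(1-\beta\lambda_i)^2+\beta^2w^2}{1+\beta^2s^2}.$$

**Lemma 4.** Let $n_1=n_2=n>N$ and $1=\lambda_1\ge\dots\ge\lambda_N\ge1/2$. Fix $j\le N$ and weights $\pi_1,\dots,\pi_N\ge0$, not all zero. Append $D=\lceil T^{3/2}\rceil$ eigenvalues equal to $1/D$, and let $\sigma=0$. For every sufficiently large $T$, there is a task distribution such that, for all $\beta\in\mathbb R$,
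$$R^\star(\beta)\asymp\sqrt{\hat r_j(\beta)\Psi(\beta)},\qquad \Psi=\sum_{i\le N}\frac{\pi_i}{\hat r_i^2}.$$

*Proof.* In this proof $O(\cdot)$ may depend on $n$ and the weights, but not on $\beta$ or $T$. We have $1/n\le w^2\le1$ and $1\le s^2\le2$. The quadratic form $r_i(a,b)$ has determinant $w^2$ and trace at most $3$. Hence $1/(6n)\le\hat r_i\le2$.

Let $\tau_0=T^{4/5}$. Set $\omega_i^2=\pi_i\lambda_i\tau_0^2$ for $i\le N$ and $\omega_i=0$ otherwise. Let $\Sigma_\theta=\nu_j\mathbf v_j\mathbf v_j^\top$, with $\lambda_j\nu_j=nTD/\tau_0^2$. We parameterize the step size by $\tau=T\varrho^2\le T$. Then
$$\mathrm{Bias}=\tau_0^2\sum_{i\le N}\pi_i\min\{\lambda_i,1/(\tau\hat r_i)\}^2.$$
For $\tau\ge12n$ this equals $(\tau_0/\tau)^2\Psi$. For $\tau<12n$ it tends to infinity with $T$, uniformly in $\tau$ and $\beta$.

A tail index $i$ has $f_i=T$ when $T$ is large. With $\hat b=b/\varrho\in[-1,1]$,
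$$\frac{n\Gamma_{ij}}{\varrho^4}=\hat r_j(\hat r_i+\hat b^2\lambda_j^2)+\frac{\hat b^2\hat r_i}{D^2}+2\hat b^4\kappa^2\asymp\hat r_j .$$
Here the lower bound uses $(a-b/D)^2+b^2/4\gtrsim\varrho^2$. The upper bound uses $D^{-2}\le1/n$ and $\hat b^2\kappa^2\le\hat b^2w^2\le\hat r_j$.

The part of $\mathrm{Var}$ that pairs the tail indices with $\lambda_j\nu_j$ is therefore $\asymp(\tau/\tau_0)^2\hat r_j$. The AM–GM inequality gives $R^\star\gtrsim\sqrt{\hat r_j\Psi}$.

For the reverse inequality take $\tau=\tau_0(\Psi/\hat r_j)^{1/4}$, which is admissible for large $T$. The two terms above are then $\asymp\sqrt{\hat r_j\Psi}$. To bound the rest of $\mathrm{Var}$, note that
$$\frac{\lambda_j\nu_j}T=O(T^{-1/10}),\qquad \frac{\lambda_lf_l\omega_l^2}{T^2}\le\frac{\omega_l^2}{T\tau\hat r_l}=O(T^{-1/5}).$$
For $i\le N$ we have $\lambda_i^2f_i^2(r_i^2+\Gamma_{il})=O(1)$. For the tail, $\sum_{i>N}\lambda_i^2f_i^2\Gamma_{il}=O(\tau^2/D)=O(T^{1/10})$. All remaining terms thus sum to $O(T^{-1/10})$, while $\hat r_j\Psi$ is bounded away from zero. ∎

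The step size used in this proof satisfies $\alpha/\bar\alpha(\beta)\to0$ as $T\to\infty$. It is set by the balance of bias and variance, not by the upper limit on $\alpha$.

### E.2 Proof of Proposition 3

The upper bound follows from Theorem 1, (10) and $\lambda_1/w\le\sqrt n$.

For the lower bound, take $L=CK$ with $C$ large. Let $k$ be the largest integer with $L^{2k+1}\le n^{1/4}$, so that $k\ge\log n/(8\log L)-2$. We may assume $k\ge1$. Apply Lemma 4 with $j=1$ to the eigenvalues $1$ and $1-\delta_l$, where $\delta_l=L^{-2l}$ for $1\le l\le k$. Give them the weights $0$ and $\delta_l^2$, respectively.

We have $w^2\le(k+2)/n\le n^{-1/2}$. For $\beta=1/(1+x)$ with $n^{-1/4}\le x\le1$, the lemma therefore gives
$$R^\star(\beta)^2\asymp\sum_{l=1}^k\frac{x^2\delta_l^2}{(x+\delta_l)^4}.$$
The sum is at least $1/16$ at $x=L^{-2l}$ for $1\le l\le k$. It is at most $3L^{-2}$ at $x=L^{-2l-1}$ for $0\le l\le k$. This gives $k$ $K$-peaks in $(0,1)$. ∎

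### E.3 Proof of Proposition 4

Partition $\mathbb R$ into intervals on each of which $C\int\psi\le\log K$, with $C$ from Theorem 1. At most $1+O(\mathcal E/\log K)$ intervals are needed. Choosing one point in each gives a $K$-grid, because $\psi$ depends only on $\Sigma$ and $n$.

For the lower bound, use the eigenvalues (13) with $L=C'K$, where $C'$ is a large constant. For each $j\le N/2$, apply Lemma 4 with $\pi_N=1$ and all other weights zero. Choose one $T$ that is large enough for every $j$, so that the instances share the same $\Sigma$.

In instance $j$ we have $R^\star\asymp\sqrt{\hat r_j}/\hat r_N$. Since $\lambda_j-\lambda_N\ge1/4$ and $\hat r_N\le2$,
$$R^\star(1/\lambda_j)\lesssim w,\qquad R^\star(\beta)\gtrsim\frac{|1-\beta\lambda_j|}{\sqrt{1+\beta^2}}\quad\text{for all }\beta.\tag{15}$$

Suppose that one rate $\beta$ is within a factor $K$ of optimal in two instances $j\ne j'$. By (15), both $|1-\beta\lambda_j|$ and $|1-\beta\lambda_{j'}|$ are at most $CKw\sqrt{1+\beta^2}$. The identities
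$$\beta(\lambda_j-\lambda_{j'})=(1-\beta\lambda_{j'})-(1-\beta\lambda_j),\qquad \lambda_j-\lambda_{j'}=\lambda_j(1-\beta\lambda_{j'})-\lambda_{j'}(1-\beta\lambda_j)$$
then give $|\lambda_j-\lambda_{j'}|\le3CKw$. This contradicts the separation $Lw$ when $C'>3C$. Every $K$-grid thus has at least $\lfloor N/2\rfloor\ge c_Kn^{1/3}$ points.

Finally, for $\beta\le0$, (15) gives $R^\star(\beta)/\inf R^\star\gtrsim1/w\ge2LN\gtrsim n^{1/3}$. ∎
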